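# Long-Lag Singular Values Determine the Existence of Koopman Mode Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular dynamic mode decomposition (DMD) gains compactness by letting an operator act between two different Hilbert spaces, and in general it gives up eigenfunctions in return. This paper shows that, at long time lags, such singular values decide whether Koopman modes exist. Take any measurable dynamical system, any distribution of initial conditions and any two bounded measurable kernels with separable native spaces, and form the delay-embedded correlation operator at lag $n$. The correlations have finite mode expansions with remainder $O(\rho^n)$ for every $\rho>\rho_0$ if and only if, for every such $\rho$, the number of singular values above $\rho^n$ stays bounded. The decay rates of the singular values are the moduli of the resonances, with multiplicity, down to a threshold. That threshold is the infimum of the essential spectral radii over all Banach space realizations. Polynomial filters extend this description to general domains of continuation of the resolvent. As a consequence, a DMD algorithm without tuning parameters, applied to independently sampled trajectories, converges almost surely to all resonances and modes above the threshold, with no spurious limits there. If the continuation is single valued, the same holds on its whole domain of meromorphy with finite rank poles.

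## 1. Introduction

Two questions underlie the use of DMD. When does a nonlinear system have Koopman modes? When it has them, can they be computed from trajectories?

Rosenfeld and Kamalapurkar [1] approached both through the Liouville operator $A_fg=\nabla g\cdot f$, which they showed to be compact between suitable reproducing kernel Hilbert spaces (RKHSs) $H$ and $\tilde H$. Its singular value decomposition (SVD) always exists, and its finite rank approximations converge in norm. Singular modes between two spaces are developed further in [2, 3].

Compactness does not by itself settle the spectral questions. Suppose the embedding of $H$ in $\tilde H$ is also compact, as it is for the Fock spaces of [1]. Then $A_f-\lambda:H\to\tilde H$ is compact for every $\lambda$, so an arbitrarily small rank one perturbation makes any $\lambda$ an eigenvalue. It is also unclear what the singular values say about the dynamics.

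This paper keeps the two spaces and the SVD, and lets the time lag grow. The results are as follows.

1. The exponential decay rates of the singular values are the moduli of the resonances. If the resonances run out, the remaining rates equal the radius at which continuation of the resolvent with finite rank poles stops (Theorems 3.4 and 4.2).
2. Mode expansions with exponentially small remainder exist exactly when the numerical rank stays bounded at exponentially small tolerances (Theorem 4.2). No hyperbolicity, smoothness, invariant measure or forward invariance is assumed.
3. At a gap between the rates, the error of the mode expansion is bounded by a constant times a weighted supremum of the optimal low rank errors (Theorem 5.1). For smooth forward invariant flows on Sobolev spaces, a gap yields generalized eigenfunctions and a uniform reconstruction of trajectories (Corollary 5.2).
4. From independent trajectories, one algorithm recovers resonances, multiplicities and modes in a single limit. It does so on the exterior of the threshold disc, on any prescribed domain of continuation containing the exterior of the unit disc, or on the maximal domain when the continuation is single valued (Theorem 7.1 and Corollary 7.2).

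The central step is the passage from singular values to modes. A low rank approximation at each lag, with no assumed relation between different lags, forces a fixed finite set of eigenvalues and modes.

Earlier proofs that DMD converges to resonances concern classes for which a suitable function space is known, such as analytic expanding maps [4]; see [5] for equilibria. Residual methods [6, 7] compute spectra and pseudospectra on a space chosen in advance. For ergodic systems, singular values of trajectory matrices identify the $L^2$ point spectrum [8], which lies on the unit circle.

The closest mathematical antecedents are Hadamard's theorem on Hankel determinants of scalar power series [9] and the formula $\sigma_k(T^n)^{1/n}\to|\lambda_k(T)|$ of Yamamoto and König [10, 11]. Theorem 3.4 is an operator-valued, two-space form of these results. Between two spaces there is no submultiplicativity, and the poles may lie well inside the essential spectral radius on either space. Lemma 3.1 adapts Hadamard's argument. The convergence of singular subspaces in Lemma 3.2 follows an idea from multiplicative ergodic theory and dominated splittings [12, 13].

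The algorithms also use known devices: the reduced matrix of eigensystem realization [14], long lags [15], resolvent powers [16], spectral filters (see [17] in the Koopman setting), and identification by enumeration [18].

## 2. Kernel Spaces, Correlation Operators and Resonances

Let $\nu$ be a probability measure on a measurable space $X$. Let $\gamma_x(t)$ be the trajectory starting at $x$, jointly measurable in $(x,t)$. The main example is the solution of $\dot x=f(x)$ in a set $X\subset\mathbb R^d$. If a trajectory leaves $X$ or ceases to exist, all observables are given the value zero from then on.

Let $H$ and $\tilde H$ be separable complex RKHSs over $X$ with measurable kernels satisfying $K(x,x),\tilde K(x,x)\le1$. After scaling, this includes the Gaussian and exponential dot product kernels on bounded sets. Write

$$\mathcal K^tg(x)=g(\gamma_x(t)),\qquad Ju=\int u(x)\tilde K_x\,d\nu(x).$$

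For probability measures $w_n$ on $[0,\infty)$, define weighted occupation kernels $\Gamma_{x,n}\in H$ (cf. [1]) and correlation operators $C_n:H\to\tilde H$ by

$$\langle g,\Gamma_{x,n}\rangle_H=\int g(\gamma_x(t))\,dw_n(t),\qquad C_ng=\int\langle g,\Gamma_{x,n}\rangle_H\,\tilde K_x\,d\nu(x).$$

Each $C_n$ has Hilbert–Schmidt norm at most one. Set

$$F(\zeta)=\sum_{n\ge0}C_n\zeta^{-n-1},\qquad|\zeta|>1 .$$

Two choices of weights are used.

- **Koopman weights.** If $w_n=\delta_{nh}$, then $C_n=J\mathcal K^{nh}$, and $F$ is the resolvent of $\mathcal K^h$ viewed from $H$ to $\tilde H$. This case includes maps.
- **Liouville weights.** If $dw_n=a^{n+1}t^ne^{-at}\,dt/n!$ with $a>0$, then summing the series gives
$$F(\zeta)=\frac a\zeta\,\mathcal R\Big(a-\frac a\zeta\Big),\qquad\mathcal R(\lambda)=\int_0^\infty e^{-\lambda t}J\mathcal K^t\,dt. \tag{2.1}$$
Here $\mathcal R$ is the resolvent of $A_f$ viewed from $H$ to $\tilde H$, and no time step is introduced.

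The following definitions apply to any operator-valued series of this form. A function is *finitely meromorphic* if it is meromorphic and the coefficients of its principal parts have finite rank. A *continuation* of $F$ is a finitely meromorphic function, on a domain containing all large $\zeta$, that equals $F$ near infinity. Its poles are called *resonances*.

The sum of the principal parts at finitely many poles can be written as $L(\zeta-T)^{-1}R$, where $T$ is an $m\times m$ matrix, $R:H\to\mathbb C^m$ and $L:\mathbb C^m\to\tilde H$. By realization theory [19], $m$ is minimal exactly when

$$\bigcap_{i\ge0}\ker LT^i=\{0\},\qquad\sum_{i\ge0}\operatorname{ran}T^iR=\mathbb C^m. \tag{2.2}$$

Such a *minimal triple* is unique up to similarity, and the eigenvalues of $T$ are the given poles. The *multiplicity* of a pole $\mu$ is its algebraic multiplicity for $T$.

Let $\Pi_\mu$ be the spectral projection of $T$ at $\mu$. The *mode operators* $LT^l\Pi_\mu R$ are the residues of $\zeta^lF(\zeta)$. At multiplicity one, $L\Pi_\mu Rg=\xi_\mu(g)\varphi_\mu$, where $\varphi_\mu$ is the resonant state and $\xi_\mu(g)$ is the Koopman mode of $g$.

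For a nonconstant polynomial $q$, put

$$\Omega(q,\rho)=\{\zeta:|q(\zeta)|>\rho\}.$$

This set is connected by the maximum principle. Let $\rho_q$ be the infimum of those $\rho>0$ for which $F$ has a continuation to $\Omega(q,\rho)$. List the poles in $\Omega(q,\rho_q)$ with multiplicity, so that

$$|q(\mu_1)|\ge|q(\mu_2)|\ge\cdots.$$

If the list is infinite, then $|q(\mu_k)|\to\rho_q$. The pair $(q,\rho)$ is *regular* if $\rho>\rho_q$ and no pole satisfies $|q(\mu)|=\rho$. For $q(\zeta)=\zeta$, the number $\rho_q$ is denoted by $\rho_*$ and called the *threshold*.

## 3. Singular Values Between Two Spaces

Call a sequence of compact operators $M_n:\mathcal H\to\tilde{\mathcal H}$ between Hilbert spaces *intertwined* if there are bounded operators $S$ and $\tilde S$ with

$$M_{n+1}=M_nS=\tilde SM_n .$$

The model is a Koopman operator that is bounded on two spaces, one compactly embedded in the other. Section 4 attaches such a sequence to every system of Section 2.

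Let $\sigma_k(n)=\sigma_k(M_n)$ be the $k$-th singular value, taken to be zero beyond the rank. Put

$$s_k=\limsup_{n\to\infty}\sigma_k(n)^{1/n},\qquad b=\max(\|S\|,\|\tilde S\|),\qquad F_M(\zeta)=\sum_{n\ge0}M_n\zeta^{-n-1}.$$

For a polynomial $p=\sum p_l\zeta^l$, write $M[p]=\sum p_lM_l=M_0p(S)$. Near infinity, and hence on every continuation,

$$\tilde SF_M(\zeta)=F_M(\zeta)S=\zeta F_M(\zeta)-M_0. \tag{3.1}$$

### 3.1. A Classical Argument for One Singular Value

Since $s_1$ is an upper limit, $s_1>s_2$ initially gives a gap only along a subsequence. The first lemma shows that the gap persists.

**Lemma 3.1.** *If $(M_n)$ is intertwined and $s_1>s_2$, then $\|M_n\|^{1/n}\to s_1$.*

*Proof.* Let $a_n=\|M_n\|$. These numbers are positive, because $s_1>0$ and $a_{n+1}\le ba_n$. Write $M_n=a_nuv^*+E$ with unit vectors $u,v$ and $\|E\|=\sigma_2(n)$. Set $x=a_n\|S^*v\|$ and $y=a_n\|\tilde Su\|$. The identities $M_{n+1}=M_nS=\tilde SM_n$ and $M_{n+2}=\tilde SM_nS$ give

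$$|x-a_{n+1}|,\ |y-a_{n+1}|\le b\sigma_2(n),\qquad|a_na_{n+2}-xy|\le b^2a_n\sigma_2(n).$$

As $x,y,a_{n+1}\le ba_n$, it follows that $|a_na_{n+2}-a_{n+1}^2|\le3b^2a_n\sigma_2(n)$. The ratios $r_n=a_{n+1}/a_n$ therefore satisfy

$$r_{n+1}\ge r_n-3b^2\sigma_2(n)/a_{n+1}. \tag{3.2}$$

Fix $s_2<\theta<\kappa'<\kappa<s_1$. The sequence $a_n/\kappa^n$ is unbounded, so it has arbitrarily late terms that exceed both $1$ and their predecessor. Hence there are arbitrarily large $n_0$ with $r_{n_0}\ge\kappa$ and $a_{n_0+1}\ge\kappa^{n_0+1}$. Choose one so large that $\sigma_2(n)\le\theta^n$ for $n\ge n_0$ and

$$3b^2\sum_{n\ge n_0}\theta^n/\kappa'^{\,n+1}<\kappa-\kappa'.$$

Suppose that $r_j\ge\kappa'$ for $n_0\le j\le n$. Then $a_{j+1}\ge\kappa'^{\,j+1}$ for these $j$, and summing (3.2) gives $r_{n+1}\ge\kappa'$. By induction, $\liminf a_n^{1/n}\ge\kappa'$. Let $\kappa'$ increase to $s_1$. ∎

### 3.2. Several Singular Values

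**Lemma 3.2.** *If $(M_n)$ is intertwined and $s_1=\dots=s_m>s_{m+1}$, then $F_M$ has a continuation to $|\zeta|>s_{m+1}$.*

*Proof.* Write $s=s_1$. The exterior powers $\Lambda^mM_n$ are intertwined by $\Lambda^mS$ and $\Lambda^m\tilde S$. Their two largest singular values are $\sigma_1\cdots\sigma_m$ and $\sigma_1\cdots\sigma_{m-1}\sigma_{m+1}$. The first lies between $\sigma_m^m$ and $\sigma_1^m$, so its upper rate is $s^m$. The second has upper rate at most $s^{m-1}s_{m+1}$. Lemma 3.1 gives $(\sigma_1\cdots\sigma_m)^{1/n}\to s^m$. Since $\sigma_m\ge\sigma_1\cdots\sigma_m/\sigma_1^{m-1}$, it follows that $\sigma_m(n)^{1/n}\to s$.

Let $P_n$ be the orthogonal projection onto the first $m$ left singular vectors of $M_n$. Then

$$\|(I-P_n)M_{n+1}\|=\|(I-P_n)M_nS\|\le b\sigma_{m+1}(n).$$

Every unit vector in $\operatorname{ran}P_{n+1}$ equals $M_{n+1}g$ for some $g$ with $\|g\|\le1/\sigma_m(n+1)$. The two projections have the same finite rank, so

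$$\|P_{n+1}-P_n\|=\|(I-P_n)P_{n+1}\|\le b\,\sigma_{m+1}(n)/\sigma_m(n+1).$$

Thus $P_n$ converges to an orthogonal projection $P$ of rank $m$, with $\limsup\|P_n-P\|^{1/n}\le s_{m+1}/s$. The bound

$$\|(I-P)M_n\|\le\sigma_{m+1}(n)+\|P_n-P\|\,\sigma_1(n)$$

shows that $(I-P)F_M$ is holomorphic on $|\zeta|>s_{m+1}$.

Let $S_P$ be the compression of $\tilde S$ to $\operatorname{ran}P$. Applying $P$ to (3.1) gives

$$PF_M(\zeta)=(\zeta-S_P)^{-1}\big(PM_0+P\tilde S(I-P)F_M(\zeta)\big).$$

The right side is meromorphic on $|\zeta|>s_{m+1}$, and its range lies in the finite dimensional space $\operatorname{ran}P$. ∎

The opposite direction, from poles to singular values, is elementary.

**Proposition 3.3.** *Let $(M_n)$ be intertwined, let $(q,\rho)$ be regular for $F_M$, and let $(L,T,R)$ be a minimal triple for the $m$ poles in $\Omega(q,\rho)$. Then $\tilde SL=LT$, $RS=TR$, $L$ is injective, and $R$ is surjective. There is $0<\theta<\rho$ such that, for every polynomial $p$,*

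$$M[pq^n]=L\,p(T)q(T)^nR+O(\theta^n). \tag{3.3}$$

*Moreover,*

$$\sigma_k(M[q^n])=|q(\mu_k)|^ne^{O(\log n)}\quad(k\le m),\qquad\sigma_{m+1}(M[q^n])=O(\theta^n), \tag{3.4}$$

*and the span of the first $m$ left singular vectors of $M[q^n]$ converges to $\operatorname{ran}L$.*

*Proof.* Comparing principal parts in (3.1) gives $(\tilde SL-LT)T^iR=0$ and $LT^i(RS-TR)=0$ for all $i$. By (2.2), $\tilde SL=LT$ and $RS=TR$. Hence $\ker L$ and $\operatorname{ran}R$ are invariant under $T$, and (2.2) shows that they are $\{0\}$ and $\mathbb C^m$.

Choose $\theta\in(\rho_q,\rho)$ such that $\{|q|=\theta\}$ is smooth and there are no poles in $\{\theta\le|q|\le\rho\}$. By Cauchy's theorem, the remainder in (3.3) is

$$\frac1{2\pi i}\oint_{|q|=\theta}p(\zeta)q(\zeta)^n\big(F_M(\zeta)-L(\zeta-T)^{-1}R\big)\,d\zeta=O(\theta^n).$$

The invertible matrix $q(T)$ is the product of a diagonalizable matrix and a commuting unipotent matrix. Positive and negative powers of the latter grow at most polynomially. Thus $\sigma_k(q(T)^n)=|q(\mu_k)|^ne^{O(\log n)}$. The factors $L$ and $R$ change these values by bounded factors, and the remainder changes them by $O(\theta^n)$. This proves (3.4).

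Finally, every unit vector in the leading left singular subspace is within $O(\theta^n)/\sigma_m(M[q^n])$ of $\operatorname{ran}L$. This tends to zero, and both spaces have dimension $m$. ∎

**Theorem 3.4.** *Let $(M_n)$ be intertwined, let $q$ be a nonconstant polynomial, and let $\rho_q$ and $\mu_k$ refer to $F_M$. Then*

$$s_k(q):=\limsup_{n\to\infty}\sigma_k(M[q^n])^{1/n}=\begin{cases}|q(\mu_k)|&\text{if }\Omega(q,\rho_q)\text{ contains at least }k\text{ poles},\\ \rho_q&\text{otherwise.}\end{cases}$$

*Poles are counted with multiplicity, and in the first case the upper limit is a limit. In particular, $s_k(q)$ decreases to $\rho_q$.*

*Proof.* Regular levels are dense in $(\rho_q,\infty)$. Proposition 3.3 therefore proves the first case, and it gives $s_k(q)\le\rho_q$ in the second.

Suppose that there are finitely many poles and that $s_k(q)<\rho_q$ for some $k$. Let $\chi(\zeta)=\prod_j(\zeta-\mu_j)$, with $\chi=1$ if there are no poles. The sequence

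$$Y_n=M[\chi q^n]=M[q^n]\chi(S)$$

is intertwined by $q(S)$ and $q(\tilde S)$. Since $\chi(T)=0$, (3.3) shows that its first rate is at most $\rho_q$. Its $k$-th rate is at most $s_k(q)<\rho_q$.

It follows that $F_Y$ has a continuation to $|\xi|>\rho'$ for some $0<\rho'<\rho_q$. Indeed, if the first rate is below $\rho_q$, the series itself converges there. Otherwise, apply Lemma 3.2 at the last index whose rate equals $\rho_q$.

Let $d$ be the polynomial with $q(\zeta)-q(z)=d(\zeta,z)(\zeta-z)$. For large $\zeta$,

$$F_Y(q(\zeta))\,d(\zeta,S)=M_0\chi(S)(\zeta-S)^{-1}=\chi(\zeta)F_M(\zeta)-(\text{a polynomial in }\zeta).$$

So $\chi F_M$ is finitely meromorphic on $\Omega(q,\rho')$. All zeros of $\chi$ lie in $\Omega(q,\rho_q)$, where $F_M$ is already finitely meromorphic. Hence $F_M$ has a continuation to $\Omega(q,\rho')$, which contradicts the definition of $\rho_q$. ∎

## 4. Existence of Koopman Modes for General Systems

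The spaces $H$ and $\tilde H$ are usually not invariant under the dynamics. Delays supply the missing structure. For the operators $C_n$ of Section 2, define

$$M_n=\big[\,2^{-i-j}C_{n+i+j}\,\big]_{i,j\ge0}:\ \ell^2(H)\to\ell^2(\tilde H). \tag{4.1}$$

These operators are Hilbert–Schmidt. They are intertwined, with $S$ twice the forward shift and $\tilde S$ twice the backward shift.

A *filter* is a nonconstant polynomial whose zeros lie in $|\zeta|<3/2$ and whose coefficients have absolute sum at most one. The basic example is $q(\zeta)=\zeta$.

**Lemma 4.1.** *For a filter $q$, the function $F$ has a continuation to $\Omega(q,\rho)$ if and only if $F_M$ does. The poles and multiplicities agree, and the mode operators of $F$ are the $(0,0)$ blocks of those of $F_M$.*

*Proof.* The $(0,0)$ block of $F_M$ is $F$. This gives one implication and the last assertion.

Conversely, suppose that $F$ has a continuation. On $|\zeta|\ge3/2$, the function $|q|$ increases along outward rays. So the continuation agrees with the original series on $\Omega(q,\rho)\cap\{|\zeta|>3/2\}$, where the series for $F_M$ also converges. The $(i,j)$ block of $F_M$ is

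$$2^{-i-j}\Big(\zeta^{i+j}F(\zeta)-\sum_{l<i+j}C_l\zeta^{i+j-1-l}\Big).$$

For $|\zeta|<2$, away from poles, the norms of these blocks are locally uniformly summable. The formula therefore extends $F_M$ meromorphically to the rest of $\Omega(q,\rho)$.

Let $(L,T,R)$ be a minimal triple for finitely many poles of $F$. The spectrum of $T$ lies in $|\zeta|\le3/2$, and $(\zeta^l-T^l)(\zeta-T)^{-1}$ is a polynomial. The corresponding principal parts of $F_M$ are therefore given by the triple

$$\big((2^{-i}LT^i)_{i\ge0},\ T,\ (2^{-j}T^jR)_{j\ge0}\big).$$

By (2.2), its first factor is injective and its last is surjective, so it is minimal. ∎

**Theorem 4.2.** *For every system of Section 2 and every filter $q$, the formula of Theorem 3.4 holds for (4.1), with $\rho_q$ and $\mu_k$ referring to $F$. For $\rho_0\ge0$, each of the following is equivalent to $\rho_*\le\rho_0$.*

1. *For every $\rho>\rho_0$, the number of singular values of $M_n$ exceeding $\rho^n$ is bounded in $n$.*
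2. *For every $\rho>\rho_0$, there is a mode expansion $C_n=LT^nR+O(\rho^n)$ in operator norm, with $T$ a finite matrix.*
3. *For every $\rho>\rho_0$, there are a Banach space $\mathcal B$ and bounded operators $\mathcal I:H\to\mathcal B$, $\mathcal U:\mathcal B\to\mathcal B$ and $\mathcal O:\mathcal B\to\tilde H$ such that $C_n=\mathcal O\,\mathcal U^n\mathcal I$ and $\mathcal U$ has essential spectral radius at most $\rho$.*

*Proof.* The first assertion follows from Lemma 4.1.

If the count in (1) is at most $m$, then $\rho_*\le s_{m+1}\le\rho$. Conversely, if $\rho>\rho_*$, then $s_k<\rho$ for some $k$. The count is then less than $k$ for large $n$, and it is finite for every $n$ by compactness. So (1) is equivalent to $\rho_*\le\rho_0$.

If $\rho_*\le\rho_0$, then (2) is the $(0,0)$ block of (3.3) at a regular level below $\rho$.

Assume (2), and apply it at a level in $(\rho_0,\rho)$, with remainder $E_n$. Take $\mathcal B=\mathbb C^m\oplus\ell^2(\tilde H)$ and

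$$\mathcal Ig=\big(Rg,(\rho^{-n}E_ng)_{n\ge0}\big),\qquad\mathcal U(v,(y_n))=(Tv,(\rho y_{n+1})),\qquad\mathcal O(v,y)=Lv+y_0 .$$

These operators satisfy (3).

Finally, (3) gives $F=\mathcal O(\zeta-\mathcal U)^{-1}\mathcal I$. This is finitely meromorphic on $|\zeta|>\rho$ by the analytic Fredholm theorem, so $\rho_*\le\rho_0$. ∎

Condition (3) is the usual route to resonances, and it requires a space adapted to the dynamics. Condition (1) detects whether any such space exists without constructing it.

The proof uses only that the $C_n$ are compact with norm at most one. It therefore also applies to $C_n=\mathcal K^{nh}:H\to L^2(\nu)$, where (2) is a mean square expansion of the observables themselves.

Filters reach poles that may lie inside the threshold disc.

**Proposition 4.3.** *Suppose that $F$ has a continuation to a domain $G\supset\{|\zeta|>1\}$. Every $\mu\in G$ lies in $\Omega(q,\rho)$ for some regular pair with $\{|q|\ge\rho\}\subset G$, where $\rho$ is rational and $q$ is a filter with coefficients in $\mathbb Q+i\mathbb Q$.*

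*Proof.* Hilbert's lemniscate theorem [20, Theorem 5.5.8] states the following. If $E$ is a nonempty compact set with connected complement and $W$ is a neighborhood of $E$, then some polynomial satisfies $|q|>\max_E|q|$ outside $W$.

Apply it to $E=\mathbb C\setminus G$ and $W=\{|\zeta|<3/2\}\setminus\{\mu\}$. If $E$ is empty, replace it by one point of the unit disc other than $\mu$. The zeros of $q$ lie in $W$. A small perturbation and a scaling produce a filter with rational coefficients and $|q(\mu)|>\max_E|q|\ge\rho_q$. Choose a rational regular level strictly between the first two numbers. ∎

## 5. Recovering Eigenfunctions from Singular Functions

The truncated SVD is the best approximation of rank $m$ at each lag, but it need not follow any law of evolution. The next theorem bounds what is lost by requiring one.

**Theorem 5.1.** *Let $(M_n)$ be intertwined, suppose that $s_m>\kappa>s_{m+1}$, and let $(L,T,R)$ be a minimal triple for $\mu_1,\dots,\mu_m$. There is a constant $C$ such that, for all large $n$,*

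$$\sigma_{m+1}(n)\le\|M_n-LT^nR\|\le C\sup_{k\ge0}\kappa^{-k}\sigma_{m+1}(n+k).$$

*Proof.* By Theorem 3.4, the pair $(\zeta,\kappa)$ is regular and has exactly these poles. Put $E_n=M_n-LT^nR$, so that $\|E_n\|=O(\kappa^n)$. The first inequality holds because $LT^nR$ has rank $m$.

Let $B_n$ be the rank $m$ truncated SVD of $M_n$, with pseudoinverse $B_n^+$. Then $B_n=LT^nR+E_n'$ with $\|E_n'\|\le2\|E_n\|$. Let $\chi$ be the characteristic polynomial of $T$. Since $\chi(\tilde S)L=0$, $R\chi(S)=0$ and $B_n=B_nB_n^+B_n$,

$$\chi(\tilde S)B_n\chi(S)=\chi(\tilde S)E_n'B_n^+E_n'\chi(S).$$

Consequently $Y_n:=\chi(\tilde S)M_n\chi(S)=E_n\chi(S)^2$ satisfies

$$\|Y_n\|\le C\sigma_{m+1}(n)+C\|E_n\|^2/\sigma_m(n)=C\sigma_{m+1}(n)+o(1)\|E_n\|. \tag{5.1}$$

Expand $\chi(\zeta)^{-2}=\sum c_k\zeta^k$. The zeros of $\chi$ have modulus greater than $\kappa$, so $\sum|c_k|\kappa^k<\infty$. Since $E_{n+1}=E_nS$, rearranging an absolutely convergent series gives $E_n=\sum_kc_kY_{n+k}$.

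Let $e_n=\sup_k\kappa^{-k}\|E_{n+k}\|$, which is finite. By (5.1),

$$e_n\le C\sup_k\kappa^{-k}\sigma_{m+1}(n+k)+o(1)\,e_n .$$

For large $n$, the last term is absorbed on the left. ∎

On Sobolev spaces no delays are needed, and the resonant states are functions.

**Corollary 5.2.** *Let $X$ be a compact smooth $d$-dimensional submanifold of Euclidean space, possibly with boundary, that is forward invariant under a smooth vector field $f$. Let $\alpha>\tilde\alpha>d/2$ be integers, and put*

$$\beta_k=\limsup_{t\to\infty}t^{-1}\log\sigma_k\big(\mathcal K^t:H^\alpha(X)\to H^{\tilde\alpha}(X)\big).$$

*Suppose that $\beta_m>\beta_{m+1}$. Then there are linearly independent functions $\Phi=(\varphi_1,\dots,\varphi_m)$ in $H^{\tilde\alpha}$, a matrix $B$ whose eigenvalues have real parts $\beta_1,\dots,\beta_m$, and a bounded $R:H^\alpha\to\mathbb C^m$, such that $A_f\Phi=\Phi B$ and*

$$\|\mathcal K^tg-\Phi e^{tB}Rg\|_{H^{\tilde\alpha}}\le C_\beta e^{\beta t}\|g\|_{H^\alpha}\qquad(t\ge0,\ \beta>\beta_{m+1}).$$

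*Conversely, any estimate of this form with $m$ terms forces $\beta_{m+1}\le\beta$.*

*Proof.* The operators $\mathcal K^t$ form a strongly continuous semigroup on both spaces, and the embedding is compact. So $M_n=\mathcal K^n:H^\alpha\to H^{\tilde\alpha}$ is intertwined. Boundedness of the semigroup on $[0,1]$ gives $s_k=e^{\beta_k}$. By Theorem 3.4 and Proposition 3.3, $M_n=LT^nR+O(e^{\beta n})$.

Comparing principal parts in $\mathcal K^\tau F_M=F_M\mathcal K^\tau$ gives $\mathcal K^\tau LR=LR\,\mathcal K^\tau$. As $R$ is surjective, $\operatorname{ran}L$ is invariant under the semigroup. Hence $\mathcal K^\tau L=Le^{\tau B}$ for a matrix $B$ with $e^B=T$. Take $\Phi=L$, and apply $\mathcal K^{t-n}$ to the expansion at $n=\lfloor t\rfloor$. The converse holds because $\Phi e^{tB}R$ has rank at most $m$. ∎

If $B$ is diagonalizable, applying the corollary to the coordinate functions gives, uniformly in $x$,

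$$\gamma_x(t)=\sum_{j=1}^m\xi_je^{\lambda_jt}\varphi_j(x)+O(e^{\beta t}).$$

This reconstruction has both fixed modes and exponential time dependence, the two features that the methods of [1] provide separately.

## 6. A Long-Lag Singular DMD Algorithm

Let $x_1,x_2,\dots$ be independent samples from $\nu$. Given $N$ of them, put $\ell=\lceil(\log N)^2\rceil$. Observe each trajectory up to time $3\ell h$ for Koopman weights, or up to time $6\ell/a$ for Liouville weights.

Define $\hat C_l$ by replacing $\nu$ with the empirical measure and stopping the time integrals at that horizon. For $l\le\ell$, define $\hat M_l$ by (4.1), keeping only the blocks with $i,j<\ell$. Put $\epsilon_N=4\sqrt{(\log N)/N}$.

**Lemma 6.1.** *Almost surely, for all large $N$, $\max_{l\le\ell}\|\hat M_l-M_l\|\le\epsilon_N$.*

*Proof.* Without the cutoffs, $\hat M_l$ is an average of $N$ independent operators with mean $M_l$ and Hilbert–Schmidt norm at most $4/3$. The expected Hilbert–Schmidt error is at most $\frac43N^{-1/2}$, and changing one sample changes the error by at most $8/(3N)$. By the bounded differences inequality [21], the error exceeds $\frac43(1+\sqrt{6\log N})N^{-1/2}$ with probability at most $N^{-3}$.

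Discarding blocks costs at most $8\cdot2^{-\ell}$. For Liouville weights and $l\le3\ell$,

$$w_l\big((6\ell/a,\infty)\big)\le e^{-3\ell}\int e^{at/2}\,dw_l=2^{l+1}e^{-3\ell}\le2\cdot2^{-\ell},$$

so the time cutoff costs at most another $8\cdot2^{-\ell}$. Since $\frac43\sqrt6<4$, a union bound and the Borel–Cantelli lemma finish the proof. ∎

For a filter $q$, the coefficients of $q^n$ have absolute sum at most one. The same error bound therefore holds for $\hat M[q^n]$ and $\hat M[\zeta q^n]$ whenever $n\deg q<\ell$.

Given a filter $q$, a lag $n$ and a rank $m$, let $U\Sigma V^*$ be the rank $m$ truncated SVD of $\hat M[q^n]$, and form

$$\hat T=\Sigma^{-1}U^*\hat M[\zeta q^n]V. \tag{6.1}$$

**Lemma 6.2.** *Let $(q,\rho)$ be regular, with minimal triple $(L,T,R)$ for $F_M$ of size $m\ge1$. Suppose that $\hat M[q^n]$ and $\hat M[\zeta q^n]$ have errors at most $\rho^n$. Let $\mu$ be a pole of order $r$ in $\Omega(q,\rho)$, and put $\vartheta=\rho/|q(\mu)|<1$.*

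*For large $n$, the number of eigenvalues of $\hat T$ within $C(n^m\vartheta^n)^{1/r}$ of $\mu$ equals the multiplicity of $\mu$. If $\hat\Pi_\mu$ is their spectral projection, then for each fixed $l\ge0$,*

$$\big\|U\Sigma\,\hat T^lq(\hat T)^{-n}\hat\Pi_\mu V^*-LT^l\Pi_\mu R\big\|\le Cn^{2m}\vartheta^n. \tag{6.2}$$

*Proof.* Write $D=q(T)$ and $\delta=2\rho^n$. By (3.3), for large $n$,

$$\hat M[q^n]=LD^nR+E,\qquad\hat M[\zeta q^n]=LD^nTR+E',\qquad\|E\|,\|E'\|\le\delta .$$

By (3.4), $\delta/\sigma_m(\hat M[q^n])\to0$. As in Proposition 3.3, $\operatorname{ran}U\to\operatorname{ran}L$, and by taking adjoints $\operatorname{ran}V\to\operatorname{ran}R^*$. So $P=U^*L$ and $Q=RV$ are invertible, with uniformly bounded inverses. Hence

$$\Sigma(\zeta-\hat T)=P\big(D^n(\zeta-T)+\Delta(\zeta)\big)Q,\qquad\Delta(\zeta)=P^{-1}U^*(\zeta E-E')VQ^{-1},$$

and $\|\Delta(\zeta)\|\le C_0\delta$ near the spectrum of $T$.

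*Eigenvalues.* Put $W_0=D^{-n}(\zeta-T)^{-1}$, and fix a small $\eta_0>0$. On a circle $|\zeta-\mu|=\eta\le\eta_0$, the spectral decomposition of $T$ gives

$$\|W_0\|\le Cn^m\big(\eta^{-r}|q(\mu)|^{-n}+|q(\mu_m)|^{-n}\big).$$

Thus $C_0\delta\|W_0\|\le\frac12$ for large $n$ whenever $C_1(n^m\vartheta^n)^{1/r}\le\eta\le\eta_0$, with $C_1$ sufficiently large. On such a circle, $\det(D^n(\zeta-T)+t\Delta(\zeta))$ does not vanish for $0\le t\le1$. The argument principle gives the eigenvalue count.

*Modes.* Take $\eta=1/n$, and put $W=(D^n(\zeta-T)+\Delta)^{-1}$. The identities $U\Sigma=\hat M[q^n]V$ and $\Sigma V^*=U^*\hat M[q^n]$ give

$$U\Sigma(\zeta-\hat T)^{-1}V^*=(LD^n+E_1)\,W\,(D^nR+E_2),$$

where $E_1=EVQ^{-1}$ and $E_2=P^{-1}U^*E$ are $O(\delta)$. On the circle, $D^nW_0=W_0D^n=(\zeta-T)^{-1}=O(n^r)$. Also

$$W=(I+W_0\Delta)^{-1}W_0=W_0(I+\Delta W_0)^{-1}=W_0-W_0\Delta(I+W_0\Delta)^{-1}W_0 .$$

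These identities show that $\delta\|W\|=O(1)$, that $D^nW$ and $WD^n$ are $O(n^r)$, and that $D^nWD^n=D^n(\zeta-T)^{-1}+O(n^{2r}\delta)$. Therefore

$$U\Sigma(\zeta-\hat T)^{-1}V^*=LD^n(\zeta-T)^{-1}R+O(n^{2r}\delta).$$

Multiply by $\zeta^lq(\zeta)^{-n}$, which is $O(|q(\mu)|^{-n})$ on the circle, and integrate. Since $r\le m$, this gives (6.2). ∎

When a regular pair is known, truncating at the noise level gives a rate.

**Corollary 6.3.** *Let $(q,\rho)$ be regular, with $q$ a filter and $\rho<1$. Take $n=\lfloor\log(2\epsilon_N)/\log\rho\rfloor$, and keep the singular values of $\hat M[q^n]$ that exceed $\rho^n$. Almost surely, for large $N$, their number is the total multiplicity $m$ of the poles in $\Omega(q,\rho)$. Each such pole $\mu$ of multiplicity one, and its mode operator, is recovered with error*

$$O\big((\log N)^{2m}\epsilon_N^{\,\omega}\big),\qquad\omega=1-\frac{\log|q(\mu)|}{\log\rho}.$$

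*Proof.* Here $2\epsilon_N\le\rho^n<2\epsilon_N/\rho$ and $n=O(\log N)$. The rank is correct by (3.4) and Lemma 6.1. Apply Lemma 6.2, noting that $\vartheta^n=(\rho^n)^\omega$. ∎

## 7. An Algorithm Without Tuning Parameters

Theorem 3.4 makes it possible to select regular pairs and ranks from singular values alone. Fix a countable family $\mathcal L$ of pairs $(q,\rho)$, where $q$ is a filter and $\rho>0$. Let $\Omega_{\mathcal L}$ be the union of the domains $\Omega(q,\rho)$ over the regular pairs in $\mathcal L$. The algorithm is not told which pairs are regular.

A *candidate* is a tuple $(q,\rho,\eta,m,n_0)$ with $(q,\rho)\in\mathcal L$, rational $0<\eta<\rho$, and integers $m\ge0$ and $n_0\ge1$. Its domain is $\Omega(q,\rho)$. It is *valid* if

$$\sigma_{m+1}(M[q^k])\le(\rho-\eta)^k,\qquad\sigma_m(M[q^k])\ge(\rho+\eta)^k\qquad\text{for all }k\ge n_0, \tag{7.1}$$

where $\sigma_0=\infty$. Enumerate the candidates once and for all. Given $N$ trajectories, put $n=\lfloor\sqrt{\log N}\rfloor$ and proceed as follows.

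1. Among the first $n$ candidates, consider those with $n_0\le n$, $n\deg q<\ell$ and $\sigma_m(\hat M[q^n])>0$.
2. Retain such a candidate if $\hat M$ satisfies (7.1), up to an additive error $\epsilon_N$, for $n_0\le k\le n$.
3. For each retained candidate, form (6.1) at lag $n$ and rank $m$. Report the eigenvalues that lie in its domain and outside the domains of all earlier retained candidates.

**Theorem 7.1.** *For every system of Section 2, with independently sampled initial conditions, the following hold almost surely.*

1. *Every point of $\Omega_{\mathcal L}$ that is a limit of reported values along a sequence $N\to\infty$ is a pole of a continuation of $F$.*
2. *Suppose that the continuations belonging to the regular pairs of $\mathcal L$ agree where their domains overlap. Let $\mathcal D\subset\Omega_{\mathcal L}$ be a closed disc with no pole on its boundary. For all large $N$, the number of reported values in $\mathcal D$ equals the total multiplicity of the poles in $\mathcal D$. The mode operators computed as in (6.2) converge in norm.*

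*Proof.* For a valid candidate, $s_{m+1}(q)<\rho$, and $s_m(q)>\rho$ if $m\ge1$. By Theorem 4.2, the pair $(q,\rho)$ is regular and its domain contains exactly $m$ poles. Conversely, (3.4) shows that every regular pair in $\mathcal L$ belongs to a valid candidate. So the domains of the valid candidates cover $\Omega_{\mathcal L}$.

Work on the event of Lemma 6.1. A fixed valid candidate is retained for all large $N$. A fixed invalid candidate strictly violates (7.1) at some fixed $k$, so it is rejected for all large $N$.

Let $\mathcal D\subset\Omega_{\mathcal L}$ be a closed disc. Choose $I$ such that the domains of the valid candidates among the first $I$ cover $\mathcal D$. For large $N$, these are exactly the retained candidates among the first $I$. By step 3, later candidates report nothing in $\mathcal D$.

For each of these finitely many valid candidates, $\epsilon_N\le\rho^n$ eventually, because $n=o(\log N)$. By Lemma 6.2, all its eigenvalues converge to the poles in its domain, with the correct multiplicities and mode operators. This proves (1).

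Under the assumption in (2), a pole $\mu$ in one valid domain cannot lie on the boundary of another. If it did, both continuations would be defined on a small disc about $\mu$ and would agree on an open part of it. The second would then have a pole at $\mu$, contradicting regularity.

So the cluster converging to $\mu$ eventually lies entirely inside or entirely outside each of the finitely many domains. It is therefore reported exactly once, by the first valid candidate whose domain contains $\mu$. This proves (2). ∎

**Corollary 7.2.** *The conclusion of Theorem 7.1(2) holds in each of the following cases.*

1. *For every system, on $\{|\zeta|>\rho_*\}$, with $\mathcal L=\{(\zeta,\rho):\rho\in\mathbb Q,\ \rho>0\}$.*
2. *On any prescribed domain $G\supset\{|\zeta|>1\}$ to which $F$ has a continuation, with $\mathcal L$ the rational pairs satisfying $\{|q|\ge\rho\}\subset G$.*
3. *On the union of all domains of continuation, with $\mathcal L$ the family of all rational pairs, provided any two continuations agree where both are defined.*

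*Proof.* In each case the continuations are restrictions of one function. In (1), $\Omega_{\mathcal L}=\{|\zeta|>\rho_*\}$ because rational regular levels are dense in $(\rho_*,\infty)$. In (2) and (3), Proposition 4.3 identifies $\Omega_{\mathcal L}$ with the stated domain. ∎

## 8. Computational Remarks and Examples

The operators $\hat M[q^n]$ have finite rank, and (6.1) may be rewritten as

$$\hat T=\Sigma^{-1}U^*\hat M[\zeta q^n]\hat M[q^n]^*U\Sigma^{-1}.$$

This matrix and the singular values are determined by the numbers $\tilde K(x_i,x_j)$ and the inner products

$$\iint K\big(\gamma_{x_i}(t),\gamma_{x_j}(\tau)\big)\,dw_l(t)\,dw_{l'}(\tau),$$

taken over the observed parts of the trajectories. These are weighted forms of the Gram entries used in [1].

**Example 8.1 (Anosov flows).** Let $f$ generate a smooth Anosov flow on a closed submanifold $X$ of Euclidean space, and let $\nu$ have a smooth positive density. Use Liouville weights, with Gaussian or exponential dot product kernels.

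By [22], for every $\beta>0$ there is a Hilbert space $\mathcal B$ with continuous inclusions $C^\infty(X)\subset\mathcal B\subset\mathcal D'(X)$, the first dense, on which the resolvent of $A_f$ is finitely meromorphic for $\operatorname{Re}\lambda>-\beta$. For large $\operatorname{Re}\lambda$ this resolvent is the Laplace transform of $\mathcal K^t$. Its poles, counted with the ranks of their spectral projections $\Pi$, are the Pollicott–Ruelle resonances.

The two RKHSs embed continuously and densely in $C^\infty(X)$, since they contain all polynomials, or all polynomial multiples of a Gaussian. Thus $\Pi$ maps $H$ onto $\operatorname{ran}\Pi$, and $J$ extends continuously and injectively to distributions. By (2.1), $\rho_*=0$.

The principal part of $F$ at $a/(a-\lambda)$ is $JT(\zeta-T)^{-1}\Pi$, where $T=a(a-A_f)^{-1}$ on $\operatorname{ran}\Pi$. This triple is minimal. Corollary 7.2(1) therefore recovers every Pollicott–Ruelle resonance with its multiplicity, and the algorithm never uses $\mathcal B$.

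**Example 8.2 (Outside the domain of continuation).** Consider the scalar sequences

$$C_n=\tfrac12\big(4^{-n}+2^{-n}\mathbf 1_{n\in\Lambda}\big),\qquad\Lambda\subset\mathbb N .$$

Each arises from the shift on $[0,1]^{\mathbb N}$, with $\nu$ a point mass, $K(x,y)=x_0y_0$ and $\tilde K=1$. If $\Lambda$ is finite, then $1/4$ is a resonance.

Take any deterministic algorithm that reads finitely many terms at each stage and detects this resonance whenever $\Lambda$ is finite. Run it until it reports a point within $1/8$ of $1/4$. Then add to $\Lambda$ an integer beyond all terms read so far and at least twice the previous element, and repeat at later stages.

For the resulting infinite $\Lambda$, the circle $|\zeta|=1/2$ is a natural boundary by Hadamard's gap theorem [9], and there are no resonances. The algorithm nevertheless reports points near $1/4$ infinitely often. So no algorithm of this kind can also avoid spurious limits outside the domain of continuation.

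## 9. Discussion

The modes obtained here describe long time behavior up to an exponentially small remainder. They need not form a complete system, and no convergence of an infinite mode series is asserted. In general the resonances depend on the kernels and on $\nu$, since these determine what is observed. Example 8.1 shows how this dependence can disappear for sufficiently rich kernels.

The convergence theorems concern the long-lag matrix (6.1) and independent initial conditions. They do not establish spectral convergence of the algorithms in [1], which use no growing lag. Corollary 6.3 gives a rate when a regular pair is known. The algorithm of Section 7 needs no such knowledge, but it has no stopping rule, and its enumeration is not designed for efficiency. No numerical experiments are reported.

## 10. Conclusion

At long lags, singular values between two kernel spaces determine which Koopman mode expansions exist. Their decay rates give the moduli and number of the resonances, and the limit of these rates is the best essential spectral radius that Banach space realizations can approach. Every gap between the rates produces modes. This converse also lets a single algorithm find resonances from independent trajectories, without spurious limits on the domains of Corollary 7.2.
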